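# Analyzing Higher-Order Timed Pushdown Systems Using Extremal Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The behaviors of a timed pushdown automaton are graphs of bounded tree-width, because the constraints on the ages of its stack symbols are well nested. We ask what happens when the stack can be copied together with its ages, as in a higher-order pushdown automaton. The tree-width is then unbounded, and decidability depends on the endpoints of the intervals used to test ages. Fix a finite set of such intervals, with integer or infinite endpoints, and allow arbitrary interval guards on clocks. At order two, emptiness is decidable if and only if no positive integer is both a left and a right endpoint. It is decidable at every order if and only if positive integers occur as endpoints on at most one side, and it is then $n$-ExpTime-complete at order $n$. For instance, the single age interval $[1,2]$ gives a decidable problem at order two and an undecidable one at order four.

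## 1. Introduction

Timed automata [5] become a model of recursive real-time programs once they are given a stack. In the dense-timed pushdown automata (TPDA) of [1], every stack symbol has an age, which is compared with an interval when the symbol is popped. Akshay, Gastin and Krishna [3] explained the decidability of this model through graphs. They view a run as a *word with timing constraints* (TCW), whose edges lead from resets and pushes to the corresponding tests. These graphs have bounded tree-width, so a tree automaton can check whether the constraints are realizable.

The two kinds of edges are not alike. A reset may be the source of any number of edges, while a push is the source of only one. In this paper, we remove this asymmetry by using *higher-order* stacks, the usual storage for higher-order recursion. Such a stack can be copied, and the age of a symbol can be tested in each copy. Already at order two, the resulting TCWs have unbounded tree-width.

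Let $\mathcal I$ be the finite set of intervals available for age tests. Write $\mathsf{Lo}(\mathcal I)$ for the set of its positive left endpoints and $\mathsf{Up}(\mathcal I)$ for the set of its positive finite right endpoints. Guards on clocks may use any intervals. We prove three results about emptiness.

1. If $\mathsf{Lo}(\mathcal I)$ or $\mathsf{Up}(\mathcal I)$ is empty, it is $n$-ExpTime-complete at each order $n$ (Theorem 4.2).
2. If $\mathsf{Lo}(\mathcal I)$ and $\mathsf{Up}(\mathcal I)$ are disjoint, it is decidable at order two (Theorem 5.4).
3. If $\ell\in\mathsf{Lo}(\mathcal I)$ and $u\in\mathsf{Up}(\mathcal I)$, it is undecidable at order $2(\ell+u)/\gcd(\ell,u)-2$ (Theorem 6.1). This order is two when $\ell=u$.

Together, they give the exact frontier at order two and the exact frontier for the whole hierarchy, and the two frontiers differ.

Our first step replaces the bound on tree-width. We show that every path of the region automaton has an *eager* realization, which is the fastest between all pairs of positions at once, as far as comparisons with integers can tell. Upper bounds on ages can therefore be checked independently, however their edges cross. An untimed higher-order automaton can follow eager realizations, and a symmetric argument handles lower bounds.

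The most involved step concerns order two, where both kinds of bounds are present. We rewrite a run until, in each time unit, boundedly many fractional values separate the tests from the pushes that they refer to. Extra clocks can then record these values, and eager realizations suffice again.

To our knowledge, higher-order stacks with ages have not been studied before. The tree automata technique was refined in [4], and [2] defines realizability logically for all linearly ordered behaviors, but the resulting emptiness procedures assume bounded tree-width. Clemente and Lasota use well-nesting to replace the ages of a TPDA by clocks [7], and treat richer constraints at order one in [8]. For closed constraints, integer timestamps suffice ([11], [3, Lemma 4.1]). Our extremal realizations play this role when strict and non-strict constraints are mixed. The closest negative result is the undecidability of order-two pushdown register automata [12]. Their data can be stored again and compared forever, whereas timestamps are created in increasing order and become indistinguishable after a bounded time. Finally, the condition at order two recalls the ban on punctual intervals in [6], but it is stronger, since it also excludes $\{[0,1),(1,\infty)\}$.

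## 2. Graphs for behaviors of higher-order timed systems

All intervals in constraints are nonempty and have endpoints in $\mathbb N\cup\{\infty\}$. Each finite end may be open or closed. Constants are written in binary.

### 2.1. Preliminaries: higher-order timed pushdown automata

A *$0$-stack*, or *symbol*, is a letter of a finite alphabet $\Gamma$ together with a timestamp. Its *age* is the current time minus its timestamp. For $k\ge1$, a *$k$-stack* is a nonempty sequence of $(k-1)$-stacks, the last of which is on top. The operations on an $n$-stack are as follows.

- $\mathsf{nop}$ does nothing.
- $\mathsf{push}_1(a)$ appends the letter $a$, stamped with the current time, to the top $1$-stack.
- $\mathsf{push}_k$, for $2\le k\le n$, duplicates the top $(k-1)$-stack, including its timestamps.
- $\mathsf{pop}_k$, for $1\le k\le n$, removes the top $(k-1)$-stack. It is disabled if this would leave the top $k$-stack empty.
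- $\mathsf{test}(a,I)$ leaves the stack unchanged. It is enabled if the top symbol has letter $a$ and age in $I$.

An *$n$-TPDA over $\mathcal I$* is a tuple $\mathcal S=(S,s_0,F,\Gamma,X,\Delta)$, with finite sets of states $S$, clocks $X$ and transitions $\Delta$. A transition $(s,\gamma,\mathsf{op},R,s')$ checks the guard $\gamma$, performs $\mathsf{op}$ and resets the clocks in $R$. A guard is a conjunction of constraints $x\in J$, with arbitrary intervals $J$. Stack tests use intervals from $\mathcal I\cup\{[0,\infty)\}$.

The automaton starts at time $0$ in $s_0$, with all clocks at zero and the single symbol $(\bot,0)$ in its stack. It is *nonempty* if it can reach a state of $F$. We omit input letters, which do not affect emptiness. Throughout, $M\ge1$ bounds the finite constants of $\mathcal S$.

We use two theorems of Engelfriet [9], valid for each fixed $n\ge1$. Emptiness of untimed order-$n$ pushdown automata, which may rewrite their top letter, is in $(n-1)$-ExpTime, where $0$-ExpTime means polynomial time. Nondeterministic machines with a polynomially bounded work tape and an order-$n$ stack accept exactly the languages in $n$-ExpTime.

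### 2.2. Semantics as words with timing constraints

An *abstract run* is a sequence $\delta_1\cdots\delta_m$ of transitions that is executable when clocks and ages are ignored. Its TCW has positions $0,\dots,m$, joined by successor edges. Position $0$ resets every clock and creates $\bot$. There are two kinds of timing edges.

- A constraint $x\in J$ at position $j$ gives an edge labelled $J$ to $j$ from the last earlier reset of $x$.
- A test with interval $I$ at $j$ gives an edge labelled $I$ to $j$ from the position that created the tested symbol, or the original of which it is a copy.

A *timing* is a sequence $0=t_0\le\dots\le t_m$. It is a *realization* if $t_j-t_i\in I$ for every edge from $i$ to $j$ labelled $I$. A *run* is an abstract run with a realization.

These graphs have unbounded tree-width at order two. Push $p$ symbols, and then repeat the following $p$ times: copy the $1$-stack, test and pop the $p$ symbols, and discard the copy. Contracting each repetition to a vertex gives a $K_{p,p}$ minor. This TCW is realizable whichever single interval the tests use.

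The *phase* of position $j$ is $\varphi_j=t_j-\lfloor t_j\rfloor$. Whether $t_j-t_i$ lies in a given interval depends only on $\lfloor t_j\rfloor-\lfloor t_i\rfloor$ and $\operatorname{sgn}(\varphi_j-\varphi_i)$.

A finite set $C\subset[0,1)$ containing $0$ partitions $[0,1)$ into the points of $C$ and $|C|$ open intervals. We call these open intervals *gaps*, and all the parts *cells*.

## 3. Extremal realizations of behaviors

Fix an abstract run. For $1\le j\le m+1$, the set $L_j$ of positions *live at $j$* consists of $0$, $j-1$, and the last reset of each clock strictly before $j$. Observe that

$$p\in L_j\ \text{ and }\ p<i<j\quad\Longrightarrow\quad p\in L_i.\tag{1}$$

Two timings are *similar* if they have the same integer parts and agree on $\operatorname{sgn}(\varphi_j-\varphi_p)$ whenever $p\in L_j$. Similar timings satisfy the same clock guards. Since $j-1\in L_j$, they also have the same pairs of simultaneous positions.

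A timing is *eager* if $\varphi_j<\varphi_i$ whenever $i<j$ and the two phases lie in the same gap of $\{\varphi_p\mid p\in L_j\}$. It is *lazy* if $\varphi_j>\varphi_i$ for all such pairs.

**Lemma 3.1.** *Every timing $t$ is similar to an eager timing $t'$ whose phases satisfy*

$$\operatorname{sgn}(\varphi'_j-\varphi'_i)\le\operatorname{sgn}(\varphi_j-\varphi_i)\qquad\text{for all }i<j.\tag{2}$$

*It is also similar to a lazy timing satisfying the reverse inequalities.*

*Proof.* We keep the integer parts, put $\varphi'_0=0$, and choose $\varphi'_j$ by induction on $j$. By (1) and the similarity of the parts already built, the positions of $L_j$ are ordered in the same way by $\varphi$ and by $\varphi'$.

Let $p\in L_j$ have the largest phase with $\varphi_p\le\varphi_j$. It exists because $0\in L_j$. If $\varphi_j=\varphi_p$, put $\varphi'_j=\varphi'_p$. Otherwise, choose $\varphi'_j\in(\varphi'_p,1)$ smaller than every $\varphi'_i$ with $i<j$ and $\varphi'_i>\varphi'_p$. This choice maintains similarity and eagerness. Similarity in turn gives $t'_{j-1}\le t'_j$.

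Let $i<j$. We first note that

$$\operatorname{sgn}(\varphi'_p-\varphi'_i)\le\operatorname{sgn}(\varphi_p-\varphi_i).$$

For $i<p$ this is the induction hypothesis, and for $i=p$ it is trivial. For $i>p$, we have $p\in L_i$ by (1), so the two signs are equal.

This proves (2) when $\varphi_j=\varphi_p$. Assume $\varphi_j>\varphi_p$. If $\varphi'_p<\varphi'_i$, then $\varphi'_j<\varphi'_i$, and the left side of (2) is $-1$. If $\varphi'_p\ge\varphi'_i$, then $\varphi_j>\varphi_p\ge\varphi_i$, and the right side is $+1$.

For the lazy timing, take $p\in L_j$ with the least phase $\varphi_p\ge\varphi_j$ and argue symmetrically. If there is no such $p$, choose $\varphi'_j<1$ above all earlier phases, which makes all the signs $+1$. ∎

**Corollary 3.2.** *Consider a realizable abstract run over $\mathcal I$. If $\mathsf{Lo}(\mathcal I)=\emptyset$, it has an eager realization. If $\mathsf{Up}(\mathcal I)=\emptyset$, it has a lazy one.*

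*Proof.* Similarity preserves clock guards and comparisons of ages with $0$. Inequality (2) preserves all upper bounds, strict or not, and its reverse preserves all lower bounds. ∎

## 4. Untimed automata for extremal runs

The next construction makes no assumption on $\mathcal I$. Its stack bookkeeping follows the idea of rank-aware automata [10], with a finite monoid in place of priorities.

**Proposition 4.1.** *Fix $n$. From an $n$-TPDA $\mathcal S$, one can build in exponential time an untimed order-$n$ pushdown automaton that is nonempty iff $\mathcal S$ has an eager accepting run. The same holds for lazy runs.*

*Proof.* We treat eager runs; the lazy case is symmetric.

**Regions and moves.** Let $C_j=\{\varphi_p\mid p\in L_{j+1}\}$. This set has at most $D=2|X|+4$ cells, which we number from left to right. The *region* at $j$ records:

- the number of cells and the cell of $\varphi_j$;
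- for each clock, last reset at some $p\le j$, the cell of $\varphi_p$ and the number $\min(M+1,\lfloor t_j\rfloor-\lfloor t_p\rfloor)$.

A *move* consists of the transition $\delta_{j+1}$, the number $d=\min(M+1,\lfloor t_{j+1}\rfloor-\lfloor t_j\rfloor)$, and the cell of $C_j$ that contains $\varphi_{j+1}$. The region and the move determine the next region. They also determine whether the move is *legal*, meaning that $t_{j+1}\ge t_j$ and the guard holds.

Every sequence of legal moves comes from an eager timing. At each step, increase the integer part by $d$ and place the new phase in the prescribed cell. If this cell is a gap, place it below all earlier phases in that gap.

**Effects.** Let $i\le j$ in an eager timing. The move and the cell of $\varphi_i$ in $C_j$ determine how $\varphi_i$ compares with $\varphi_{j+1}$, because $\varphi_i$ is the larger if they share a gap. As $C_{j+1}\subseteq C_j\cup\{\varphi_{j+1}\}$, the region and the move thus determine a map $f$ on $\{1,\dots,D\}$ that sends the cell of $\varphi_i$ in $C_j$ to its cell in $C_{j+1}$, for all $i\le j$.

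Call $(d,f)$ the *effect* of the step. Effects form a monoid of exponential size under

$$(d,f)(d',f')=(\min(M+1,d+d'),\,f'\circ f).$$

Let $E(i,j)$ be the product of the effects of steps $i+1,\dots,j$. A test at $j$ of a symbol created at $i$ is decided by $E(i,j)$, the cell of $\varphi_i$ in $C_i$, and the region at $j$. Indeed, if the first component of $E(i,j)$ is $M+1$, the age exceeds $M$. Otherwise we know both $\lfloor t_j\rfloor-\lfloor t_i\rfloor$ and $\operatorname{sgn}(\varphi_j-\varphi_i)$.

The untimed automaton keeps the region in its state, guesses legal moves, and stores the cell of $\varphi_i$ in the symbol created at $i$. It remains to make $E(i,j)$ available.

**Maintaining effects.** For the analysis, mark each $k$-stack with $k<n$ by a position. The initial marks are $0$. A $\mathsf{push}_k$ at position $j$ marks the new $(k-1)$-stack by $j$ and copies the marks inside it. In particular, the mark of a symbol is the position that created it.

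Let $\mu_k$ be the mark of the top $(k-1)$-stack at position $j$. The state holds $E_k=E(\mu_k,j)$ for $1\le k\le n$. At each step, all the $E_k$ are first multiplied on the right by the effect of the step. Pushes and pops are then handled as follows.

- For $\mathsf{push}_k$, write $(E_1,\dots,E_k)$ as an annotation on the top symbol, perform the push, and set $E_k$ to the identity.
- For $\mathsf{pop}_k$, perform the pop and read the annotation $(A_1,\dots,A_k)$ of the exposed symbol. Simultaneously for all $h\le k$, replace $E_h$ by $A_hE_k$.

To justify the second rule, let $\mu$ be the mark of the removed stack. Only the top symbol is ever rewritten. Hence the exposed $(k-1)$-stack is identical, with its marks and annotations, to the one covered at position $\mu$. If $\mu'_1,\dots,\mu'_k$ are the exposed marks, then $A_hE_k=E(\mu'_h,\mu)E(\mu,j)=E(\mu'_h,j)$.

Tests are now decided using $E_1$. The state set and the stack alphabet have exponential size. ∎

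**Theorem 4.2.** *Let $n\ge1$, and assume $\mathsf{Lo}(\mathcal I)=\emptyset$ or $\mathsf{Up}(\mathcal I)=\emptyset$. Emptiness of $n$-TPDA over $\mathcal I$ is $n$-ExpTime-complete. The upper bound also holds when $\mathcal I$ is part of the input.*

*Proof.* Membership follows from Corollary 3.2, Proposition 4.1 and Engelfriet's first theorem.

For hardness, by his second theorem, it suffices to keep a work tape of polynomial length in the clocks, as in [5]. Use one clock per bit, with value $0$ for bit zero and value at least $1$ for bit one. To write a bit, wait exactly one time unit, measured by an auxiliary clock. Then, in zero time, go through the other bits and reset each clock whose value is $1$. Reset the clock of the written bit iff its new value is zero. No age is tested. ∎

A timing with integer values is eager. Hence, by [3, Lemma 4.1], the same upper bound holds for every $\mathcal I$ if all constraints, on clocks as well as ages, are closed.

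## 5. Bounding the number of cuts at order two

In this section, $n=2$ and $\mathsf{Lo}(\mathcal I)\cap\mathsf{Up}(\mathcal I)=\emptyset$.

### 5.1. Cuts and loose tests

Consider the steps of a run that occur in a time unit $[q,q+1)$, where $q\ge1$ is an integer. We identify a symbol with its copies. A symbol is *old* if its timestamp $t$ is less than $q$, and *fresh* otherwise. An old symbol has *class* $c=q-\lfloor t\rfloor\ge1$ and phase $\psi=t-\lfloor t\rfloor$. Every $1$-stack lists its symbols in order of creation, and the part below a symbol is the same in all $1$-stacks that contain it.

At phase $\varphi$ of the unit, an old symbol has age $c+\varphi-\psi\in(c-1,c+1)$. A test of this symbol is *critical* if $c$ is an endpoint of its interval. The outcome of a non-critical test does not depend on the phases. Our assumption on $\mathcal I$ is used only through the following alternative.

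- If $c\notin\mathsf{Up}(\mathcal I)$, every critical test of class $c$ requires $\varphi\ge\psi$ or $\varphi>\psi$. We call $c$ a *lower class*.
- If $c\in\mathsf{Up}(\mathcal I)$, every critical test of class $c$ requires $\varphi\le\psi$ or $\varphi<\psi$. We call $c$ an *upper class*.

Let $C\subset[0,1)$ be a finite set containing $0$, whose elements we call *cuts*. A critical test is *loose* if $\varphi$ and $\psi$ lie in the same gap of $C$. Adding cuts never makes a test loose. Put

$$T=2|S|^2\,9^{|X|},\qquad B=4\,(2|X|+3M+2)\,(3T+7)^M.$$

**Lemma 5.1.** *The steps in $[q,q+1)$ can be replaced by valid steps in $[q,q+1)$ that have no loose test, for some set of at most $B$ cuts. The replacement leads to the same state, the same stack with the same timestamps, and the same times of last reset.*

We prove the lemma in the next two subsections. Number the steps of the unit $1,\dots,m$. Step $j$ has phase $\varphi_j$ and leads from configuration $\kappa_{j-1}$ to $\kappa_j$. The *height* $h_j$ is the number of $1$-stacks in $\kappa_j$. A step is *in* a gap if its phase is. A symbol *survives* if it occurs in $\kappa_m$.

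### 5.2. Rewriting excursions

Let $\sigma$ be a $1$-stack of old symbols. A *$\sigma$-excursion* is a range of steps $i+1,\dots,j$ such that $\sigma$ is the top $1$-stack of $\kappa_i$ and $j$ is the first later index with $h_j<h_i$. It can test only symbols of $\sigma$ and symbols that it pushes itself. Its net effect on the stack is to remove $\sigma$. Any two excursions are nested or disjoint. We will use the following observation.

> **(E)** Suppose that the top $1$-stack of $\kappa_i$ has $\sigma$ as a prefix, and that the height falls below $h_i$ later in the unit. Then every test of a symbol of $\sigma$ between $\kappa_i$ and the first such fall belongs to a $\sigma$-excursion.

Indeed, the tested $1$-stack is a prefix of $\sigma$. Trace it back to $\kappa_i$ through the copies from which it derives. It loses one symbol at a time, so at some point it was equal to $\sigma$ and on top. The height does not fall below that level before the test, and it does so afterwards.

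We always include among the cuts, for each clock, the phase of its last reset before the unit and that of its last reset in the unit, if any. These are the *clock cuts*. The *status* of a clock is *untouched* until its first reset in the unit, and afterwards *zero* or *positive*, according to its value. Within a cell, the statuses determine the truth of all guards. Moreover, a clock reset in a gap is reset again after that gap, within the unit.

We use two operations on the steps of a gap. Both preserve validity and the final configuration.

**Squeezing.** Take consecutive steps in the gap, with first and last phases $\varphi^-$ and $\varphi^+$. Assume that they push no surviving symbol and that their loose tests all have the same class $c$. If $\varphi^-=\varphi^+$, just add this phase as a cut.

Otherwise, suppose that $c$ is a lower class. Choose $\theta<\varphi^+$ larger than all those phases of steps and of old symbols that are less than $\varphi^+$. Apply an increasing bijection of $[\varphi^-,\varphi^+]$ that moves the phases of all steps in $(\varphi^-,\varphi^+)$ into $(\theta,\varphi^+)$. Loose tests stay valid, because none is moved earlier. The other tests of old symbols stay valid, because they remain in the gap. Guards and tests of fresh symbols stay valid, because simultaneity is preserved as well.

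Once $\varphi^-$, $\theta$ and $\varphi^+$ are added as cuts, none of these steps is a loose test. For an upper class, move the steps towards $\varphi^-$ instead. Thus squeezing costs at most three cuts.

**Copying.** The *type* of a $\sigma$-excursion contained in the gap consists of its source and target states, the statuses immediately before its first step and immediately after its last step, and one bit telling whether these two steps are simultaneous. There are at most $T$ types.

Let $e,e'$ be disjoint $\sigma$-excursions of the same type in the gap. Assume that all loose tests of $e$ have class $c$, and that $e$ precedes $e'$ if $c$ is a lower class and follows it otherwise. Replace $e'$ by the steps of $e$, retimed by an increasing affine map so that they have the first and last phases of $e'$. The statuses evolve as in $e$ and end as in $e'$, so all guards hold. Loose tests move in the permitted direction, and all other tests stay valid as above.

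If $c$ is a lower class, each loose test of $e$ has $\psi\le\varphi$. Hence the last phase of $e$ lies weakly between $\psi$ and the phase of the copied test. For an upper class, the same holds for the first phase of $e$. Therefore, *once the first and last phases of $e$ are cuts, the copy has no loose test*.

Since excursions are nested or disjoint, a step outside $e'$ that belonged to a $\tau$-excursion, for any $\tau$, still does after the replacement.

**Claim 5.2.** *Let $G$ be a gap, and let $\sigma$ contain symbols of $r$ different classes that are at most $M$. Assume that every loose test in $G$ of a symbol of $\sigma$ belongs to a $\sigma$-excursion. By squeezing and copying in $G$, and dividing $G$ into at most $(3T+7)^r$ gaps, we can eliminate all loose tests in $G$ of symbols of $\sigma$. No test of an old symbol outside $\sigma$ is created or moved.*

*Proof.* We use induction on $r$. If $r=0$, no test of a symbol of $\sigma$ is critical. This covers the case where $\sigma$ is empty.

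Otherwise, let $c$ be the least class in $\sigma$, and let $\sigma'$ be the prefix formed by the larger classes. By (E), the hypothesis holds for $\sigma'$. After applying the induction hypothesis, we have at most $(3T+7)^{r-1}$ gaps inside $G$. The remaining loose tests of symbols of $\sigma$ have class $c$, and they still belong to $\sigma$-excursions.

Fix one of these gaps $G'$, and consider the maximal $\sigma$-excursions with a step in $G'$. They are disjoint, so at most two of them have steps outside $G'$. Among the others, choose one representative of each type: the first if $c$ is a lower class, and the last otherwise. Copy it over all the other excursions of its type.

Now squeeze each representative, and the part in $G'$ of each of the at most two remaining excursions. This is allowed, since no symbol pushed in an excursion survives. We perform all these retimings before adding the new cuts. These cuts include the first and last phases of the representatives, so the copies have no loose tests either. At most $3(T+2)$ cuts are added to $G'$. ∎

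### 5.3. Choosing the initial cuts

**Claim 5.3.** *There is a set of at most $2|X|+3M+2$ cuts, including $0$ and the clock cuts, with the following property. For each gap $G$ containing a loose test, there is a possibly empty sequence $\sigma$ of old symbols that satisfies the hypothesis of Claim 5.2 and one of these conditions:*

*(a) the loose tests in $G$ of symbols outside $\sigma$ all have the same class, and no symbol pushed in $G$ survives;*

*(b) the loose tests in $G$ of symbols outside $\sigma$ all test the same symbol.*

*Proof.* Let $j^*$ be the first index in $\{0,\dots,m\}$ at which the height is minimal. Steps $j\le j^*$ form the *descent*, and the others form the *ascent*. No symbol pushed during the descent survives. We start with $0$, the clock cuts and, if $j^*>0$, the cut $\varphi_{j^*}$. The steps of a gap then lie either all strictly before step $j^*$ or all strictly after it.

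Define the *base* $\beta_j$ as follows.

- For $j\le j^*$, it is the $1$-stack of $\kappa_0$ at level $\min(h_0,\dots,h_j)$.
- For $j\ge j^*$, it is the sequence of old symbols in the $1$-stack of $\kappa_j$ at level $g_j=\min(h_j,\dots,h_m)$.

The definitions agree at $j^*$. The top $1$-stack of $\kappa_j$ derives from the indicated $1$-stack by operations of this unit, so its old symbols form a prefix of $\beta_j$. A step of the ascent either leaves the base unchanged or removes its last symbol.

We use the standard piercing property of intervals: if a finite family of closed intervals has no $p+1$ pairwise disjoint members, then some $p$ points meet all its members. Write $\psi(b)$ for the phase of an old symbol $b$.

**Cuts for the descent.** Let $\sigma_1,\dots,\sigma_{h_0}$ be the $1$-stacks of $\kappa_0$, from bottom to top. By induction on the run leading to $\kappa_0$, each $\sigma_{k+1}$ is a prefix of $\sigma_k$ followed by symbols created after all symbols of $\sigma_1,\dots,\sigma_k$. During the descent, the base runs down this sequence. Consequently:

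> **(D)** If $i\le j\le i'\le j^*$, $b\in\beta_i$, $b'\in\beta_{i'}$, and $b$ was created before $b'$, then $b\in\beta_j$.

For $c\le M$, a *$c$-conflict* is the convex hull of a set $\{\psi(b),\varphi_i,\varphi_j\}$, where $i$ and $j$ are steps of the descent, $b\in\beta_i$ has class $c$, and step $j$ changes the part of the base of class greater than $c$.

Suppose that three $c$-conflicts are pairwise disjoint, and let them be given, from left to right, by $(b_1,i_1,j_1)$, $(b_2,i_2,j_2)$ and $(b_3,i_3,j_3)$. Then $i_1<j_2<i_3$. Also, $b_1$ was created before $b_3$, since they have the same class and $\psi(b_1)<\psi(b_3)$. By (D), $b_1$ belongs to both $\beta_{j_2-1}$ and $\beta_{j_2}$. These bases therefore agree below $b_1$, where all their symbols of class greater than $c$ lie. This contradicts the choice of $j_2$. Hence two cuts per class meet all conflicts, and we add them.

Let $G$ be a gap of the descent, and let $c$ be the least class of a loose test in $G$. Such a test, at step $i$, gives a symbol $b\in\beta_i$ of class $c$ with $\psi(b),\varphi_i\in G$. As no conflict is contained in $G$, the part $\sigma$ of the base of class greater than $c$ is constant throughout $G$. Every loose test in $G$ of a symbol outside $\sigma$ has class $c$, so (a) holds.

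If step $j$ in $G$ tests a symbol of $\sigma$, apply (E) to the first configuration of height $\min(h_0,\dots,h_j)$. Its top $1$-stack is $\beta_j$, and the height later falls further because $j<j^*$. Thus the test belongs to a $\sigma$-excursion.

**Cuts for the ascent.** For $c\le M$, consider the convex hulls of the sets $\{\psi(b),\varphi_j\}$, where step $j$ of the ascent removes the symbol $b$ of class $c$ from the base. Symbols are removed in reverse order of creation, so any two of these intervals intersect. We add one cut per class meeting all of them.

Let $G$ be a gap of the ascent, and let $b$ be the most recently created symbol with a loose test in $G$. Since $\psi(b)\in G$, no step in $G$ removes $b$ from the base. Thus $b\in\beta_j$ for all steps $j$ in $G$. Let $\sigma$ be the part strictly below $b$. Every other symbol with a loose test in $G$ lies in $\sigma$, so (b) holds.

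If step $j$ in $G$ tests a symbol of $\sigma$, then the top $1$-stack does not contain $b$, so $h_j>g_j$. As $h_{j^*}\le g_j$, some earlier step of the unit raised the height from $g_j$ to $g_j+1$. The last such step made a copy containing $b$, and hence having $\sigma$ as a prefix. The height returns to $g_j$ after step $j$, so (E) applies. ∎

*Proof of Lemma 5.1.* Take the cuts of Claim 5.3 and treat the gaps in turn. The properties that the claim gives for one gap are not affected by operations in another. In each gap with a loose test, apply Claim 5.2, which leaves at most $(3T+7)^M$ smaller gaps. In case (a), squeeze the steps of each smaller gap, dividing it into at most four. In case (b), add the phase of the remaining symbol as a cut. No loose test remains, and there are at most $B$ gaps, hence at most $B$ cuts. ∎

### 5.4. Decidability at order two

**Theorem 5.4.** *If $\mathsf{Lo}(\mathcal I)\cap\mathsf{Up}(\mathcal I)=\emptyset$, emptiness of $2$-TPDA over $\mathcal I$ is decidable. It is in $4$-ExpTime, also when $\mathcal I$ is part of the input.*

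*Proof.* Let $\mathcal S'$ be $\mathcal S$ with $M+1$ groups of $B$ new clocks. These clocks are never tested, and each can be reset in every state by an unguarded $\mathsf{nop}$ loop. We show that $\mathcal S$ is nonempty iff $\mathcal S'$ has an eager accepting run. The implication from right to left follows by deleting the new loops.

Conversely, take an accepting run of $\mathcal S$ and apply Lemma 5.1 to each unit $[q,q+1)$ with $q\ge1$ in which it has a step. Rewriting one unit does not change the times or timestamps involved in the tests of other units. Assign to the cuts of unit $q$ distinct clocks of group $q\bmod(M+1)$. Reset the clock of the cut $\theta$ at time $\max(0,q-M)+\theta$, which is less than $q$. This clock is not reset again before time $q+1$.

We obtain an accepting run of $\mathcal S'$. We claim that every similar timing is a realization. This is clear for guards, tests of fresh symbols and non-critical tests. Consider a critical test at position $j$, in unit $q$, of a symbol created at position $i$. The test is not loose, so some cut lies weakly between $\varphi_i$ and $\varphi_j$. Let $p$ be the position at which its clock was reset.

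We have $p\in L_j$, so similarity preserves the comparison of $\varphi_p$ with $\varphi_j$. It also preserves the comparison of $\varphi_p$ with $\varphi_i$. If $p<i$, this follows from (1). If $p>i$, the two positions lie in the same unit, because the class of the symbol is at most $M$, and the comparison only says whether they are simultaneous. These two comparisons determine $\operatorname{sgn}(\varphi_j-\varphi_i)$, which proves the claim.

Lemma 3.1 now gives an eager accepting run of $\mathcal S'$. The size of $\mathcal S'$ is at most doubly exponential in that of $\mathcal S$. By Proposition 4.1 and [9], the existence of such a run is decidable in time doubly exponential in the size of $\mathcal S'$. ∎

## 6. Undecidability with lower and upper bounds

As in [5], we encode successive configurations by events that are aligned in time. The difficulty is that a lower bound $\ell$ and an upper bound $u$ need not refer to the same distance. We use the higher orders to build chains of both kinds that span a common distance.

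**Theorem 6.1.** *Let $\ell\in\mathsf{Lo}(\mathcal I)$ and $u\in\mathsf{Up}(\mathcal I)$. Emptiness over $\mathcal I$ is undecidable at order $2(\ell+u)/\gcd(\ell,u)-2$, even with one clock that is compared only with $0$.*

*Proof.* Choose $I\in\mathcal I$ with left endpoint $\ell$ and $J\in\mathcal I$ with right endpoint $u$. If one of them is a singleton, use it for both. Then $\ell=u$, and the construction below has order two, which suffices. Otherwise, $(\ell,\ell+1)\subseteq I$ and $(u-1,u)\subseteq J$. Put

$$P=\operatorname{lcm}(\ell,u),\qquad r=P/\ell+P/u-2,\qquad K=2r+1.$$

Our automaton has order $K+1=2(\ell+u)/\gcd(\ell,u)-2$. Its clock $z$ is reset by every transition. The guards $z=0$ and $z>0$ thus enforce zero and positive delays.

We reduce from the following problem. Given a regular set $W$ of nonempty words, a letter-to-letter finite transducer and a letter $\sharp$, can some word of $W$ be transformed, by iterating the transducer, into a word containing $\sharp$? This is undecidable: let $W$ consist of the initial configuration of a Turing machine padded with any number of blanks, let the transducer perform one step, and let $\sharp$ mark halting.

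**Rows.** A word of length $m$ is stored as a *row* of $m$ *records*. Initially, record $i$ consists of two symbols with timestamps $x_i\le y_i$, and we maintain $y_i<x_{i+1}$. Every symbol of a record carries the letter of the word, the parity of the row number, and flags telling whether the record is first or last. The automaton pushes a first row from $W$, using $z>0$ between records. It accepts when it writes $\sharp$.

**Reversing a list.** A row is a *$1$-list* if its records are at the top of the top $1$-stack. For $k\ge2$, it is a *$k$-list* if its records are on top of the last $m$ entries of the top $k$-stack, one per entry, in increasing or decreasing order. *Dropping* a record means performing $\mathsf{pop}_k$ if $k\ge2$, and $\mathsf{pop}_1$ twice if $k=1$.

Starting from a $k$-list, repeat "$\mathsf{push}_{k+1}$, then drop a record" until the flags show that the end of the list is reached. This visits each record once and leaves a $(k+1)$-list in the reverse order. If $k\ge2$, we can append a symbol to each record as we visit it. We can also test any symbol of the visited record without destroying it, using $\mathsf{push}_2$, a bounded number of $\mathsf{pop}_1$, the test and $\mathsf{pop}_2$, all in zero time.

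**Completing the records.** We extend record $i$ by symbols with timestamps $x_i^a$ for $0<a<P/\ell$ and $y_i^b$ for $0<b<P/u$. Writing $x_i^0=x_i$ and $y_i^0=y_i$, we enforce

$$x_i^a-x_i^{a-1}\in I,\qquad y_i^b-y_i^{b-1}\in J$$

by a test at the instant of each push. The $r$ numbers $a\ell$ and $bu$ are distinct, since they lie strictly between $0$ and $P$. We handle them in increasing order, with two reversals each. The first reversal brings record $1$ to the top. The second visits records $1,\dots,m$ in this order and appends the new symbols. At the end, the row is a $K$-list with record $m$ on top.

Record $i$ is *due* if its last $x$-symbol has age in $I$ and its last $y$-symbol has age in $J$. If it is due at time $t$, summing along the two chains gives

$$x_i+P\le t\le y_i+P.\tag{3}$$

Hence at most one record is due at any time.

**Writing the next row.** The new row is pushed on the top $1$-stack. Meanwhile, order $K+1$ provides a cursor into the old row.

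- To *open* the cursor, perform $\mathsf{push}_{K+1}$ and remove the symbols of the new row, which are recognized by their parity. Then repeat "$\mathsf{push}_{K+1}$, then drop a record" a guessed number of times, without dropping the first record.
- To *advance* it to the next record, perform $\mathsf{pop}_{K+1}$.
- To *close* it, advance to the last record and perform one more $\mathsf{pop}_{K+1}$.

To *write* a symbol, check that the record under the cursor is due, close the cursor, push the symbol, open the cursor, and check again that its record is due. All of this takes zero time, so the cursor must return to the same record.

The automaton opens the cursor on the first record. For each record, it simulates one transition of the transducer and writes the two symbols of the new record, with arbitrary delays before the writes. It then advances the cursor, or closes it after the last record, where the transducer must accept. By (3), the new timestamps again satisfy $y_i<x_{i+1}$. The automaton completes the new records and starts over. Each row is thus an image of the previous one under the transducer, so an accepting run yields a positive instance.

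**Realizing a computation.** Conversely, take a finite sequence of words witnessing a positive instance. Assume first that $I$ and $J$ are not singletons. For each row number $g\ge0$, choose nondegenerate intervals $[\alpha_i^g,\omega_i^g]\subset(0,1)$ that are disjoint and increasing in $i$, with $[\alpha_i^{g+1},\omega_i^{g+1}]\subset(\alpha_i^g,\omega_i^g)$. In row $g$, use the timestamps

$$x_i^a=gP+a\ell+\alpha_i^g+a\varepsilon,\qquad y_i^b=gP+bu+\omega_i^g-b\varepsilon.$$

For small enough $\varepsilon>0$, these times occur in the order in which the automaton pushes the symbols. Consecutive timestamps in the two chains differ by $\ell+\varepsilon\in I$ and by $u-\varepsilon\in J$. At the two instants when record $i$ of row $g+1$ is written, the last $x$-symbol of the old record $i$ has age in $(\ell,\ell+1)$, and its last $y$-symbol has age in $(u-1,u)$. So the old record is due, and the run is accepting.

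In the singleton case, $r=0$, and we take $x_i=y_i=gP+i/(m+1)$ in row $g$. ∎

Combining Theorems 4.2, 5.4 and 6.1 gives both classifications.

**Corollary 6.2.** *Let $\mathcal I$ be a finite set of age intervals, with arbitrary interval guards allowed on clocks.*

1. *Emptiness of $2$-TPDA over $\mathcal I$ is decidable iff $\mathsf{Lo}(\mathcal I)\cap\mathsf{Up}(\mathcal I)=\emptyset$.*
2. *Emptiness of $n$-TPDA over $\mathcal I$ is decidable for every $n$ iff $\mathsf{Lo}(\mathcal I)=\emptyset$ or $\mathsf{Up}(\mathcal I)=\emptyset$.*

## 7. Conclusion

Copying a timed stack destroys the bound on tree-width, but emptiness can remain decidable. Deadlines alone, or minimum ages alone, can be handled at every order. At order two they can be combined exactly when they share no positive constant, while every combination becomes undecidable at some order. Lemma 3.1 does not mention the stack, so it may be useful for other storage mechanisms whose behaviors have unbounded width.

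Two questions remain open. The complexity of the problem in Theorem 5.4 lies between $2$-ExpTime and $4$-ExpTime. Also, we do not know the least undecidable order when the sets of lower and upper bounds are nonempty and disjoint. The first unresolved case is order three with the interval $[1,2]$.
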